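# A Short Proof that Clustering in Software as a Service Networks is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Software as a Service (SaaS) clustering problem, organizations are placed on clusters of limited capacity, and each cluster must run every application that its organizations need. Van der Gaast, Rietveld, Gabor and Zhang proved that the decision version is NP-complete, taking the hardness of graph partitioning as given. We give a short reduction directly from satisfiability, so that Cook's theorem is the only result assumed. The proof uses three demand sizes and one counting identity. As in the original proof, the number of clusters is part of the input, opening a cluster is free, and every application has unit cost and is needed by exactly two organizations. All numbers are polynomially bounded, so the proof gives NP-completeness in the strong sense.

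*Keywords:* Software as a Service, Complexity theory, Satisfiability, Graph partitioning

## 1. Introduction

A provider of *Software as a Service* (SaaS) runs the applications of many organizations on shared computer clusters. If two organizations on one cluster need the same application, a single installation serves both. The provider would therefore like to keep such organizations together, but the capacity of a cluster limits how far this can go.

Van der Gaast et al. (2011) modeled this trade-off as the *SaaS Clustering Problem* (SaaSCP), and their Theorem 1 states that its decision version is NP-complete. They also wanted to show that the overlap between the requested applications is itself a cause of the difficulty. For this reason they reduced from graph partitioning, whose own hardness rests on a chain of earlier reductions.

In this paper we prove their theorem in one step from satisfiability. Every literal becomes an organization that takes up more than half a cluster. The budget forces every variable and every clause to join one of its own literals. A variable fills the cluster that it joins, and we call the literal on that cluster false. The clauses then find room only next to true literals.

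The paper proceeds as follows. Section 2 defines the problem and reviews earlier arguments, including the origin of the ideas that we borrow. Section 3 gives the proof, and Section 4 concludes.

## 2. Problem and Related Work

An instance of the SaaSCP has a set $I$ of $m$ organizations, a set $J$ of $n$ clusters and a set $K$ of applications. Organization $i$ needs the applications in $K_i \subseteq K$ and has demand $d_{ik}$ for each $k \in K_i$. A cluster can be opened with any one of the capacities $q_l$, $l \in L$, at cost $e_l$. Each installation of application $k$ costs $c_k$.

An allocation $a: I \to J$, together with a capacity $q_{l(j)}$ for each used cluster $j$, is *feasible* if the total demand on each used cluster is at most its capacity. A cluster installs the applications that its organizations need, so the cost of the allocation is

$$
f(a) = \sum_{j \in a(I)} \Big( e_{l(j)} + \sum_{k \in \bigcup_{i:\, a(i)=j} K_i} c_k \Big).
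$$

The decision version asks whether some feasible allocation costs at most a given number $X$.

The demands matter only through the totals $D_i = \sum_{k \in K_i} d_{ik}$, so we will specify only these. If every $K_i$ is nonempty, any positive integer totals can be realized by $d_{ik} = D_i/|K_i|$. To obtain integer demands instead, multiply all totals and capacities by $|K|$ and split each new total into $|K_i|$ positive integers. This changes neither feasibility nor cost.

### 2.1. Related Work

Van der Gaast et al. (2011) give two arguments for hardness; see also the journal version (van der Gaast et al., 2014). The first is the observation that the SaaSCP becomes a bin packing problem when all organizations need the same applications. This takes one sentence, but it leaves all the work to the hardness proof for bin packing and says nothing about partial overlap. The usual proofs for bin packing encode an instance in the digits of exponentially large numbers. The strong version needs further reductions through 4-Partition and 3-Partition (Garey and Johnson, 1979).

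Their second argument is the proof of their Theorem 1. It turns the vertices of a graph partitioning instance into organizations and the edges into applications. Here too the hardness is imported. Garey and Johnson (1979) attribute it to Hyafil and Rivest (1973), and the route in their book runs from satisfiability through 3-satisfiability, three-dimensional matching, exact cover by 3-sets and partition into triangles. We keep from van der Gaast et al. the idea of an application that is shared by two organizations and is paid for twice when they are separated.

Closely related problems have been proved hard by other routes. Zinder et al. (2022) reduce Clique and 3-Partition to a min-max problem in which programs on a workstation share installations. Papp et al. (2023) reduce Smallest $p$-Edge Subgraph to balanced hypergraph partitioning, using blocks that are too large to share a part. Our literals are kept apart in the same way.

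The work closest to our construction comes from scheduling. Encoding a truth value by a heavy job that blocks one of two literal machines is a known device. It appears in the hardness proofs for graph balancing (Ebenlendr et al., 2008) and weighted graph orientation (Asahiro et al., 2011), and Maack and Jansen (2020) use more elaborate gadgets of this kind. In those problems the input lists the machines that each job may use, whereas the clusters of the SaaSCP are identical and accept any organization. Our contribution is to observe that large organizations and a tight installation budget impose these lists, which makes the device available for the SaaSCP.

## 3. Computational Complexity

The only result that we assume is the NP-completeness of the following problem.

**Satisfiability (SAT)** (Cook, 1971). Given a collection of clauses, each a set of literals $x$ or $\bar{x}$ over Boolean variables, is there a truth assignment under which every clause contains a true literal?

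We may assume that there is at least one clause and that no clause is empty, since the other instances are trivial.

**Theorem 1.** *It is NP-complete to decide whether a given SaaSCP instance with $m$ organizations and $n$ clusters has a feasible allocation of cost at most $X$. This holds in the strong sense, even if $n = m$, there is a single capacity, opening a cluster is free, and every application costs 1 and is needed by exactly two organizations.*

*Proof.* The problem is in NP, because the loads and the cost of an allocation with given capacities can be computed in polynomial time.

Take a SAT instance with $p$ variables and $r$ clauses. Let $b \geq 1$ be the largest number of clauses in which any one literal occurs. We create the following organizations, each of which is a *host* or a *guest* (Table 1 shows an example).

| Organization | Total demand | Its hosts |
|---|---|---|
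| a host for each of the $2p$ literals | $b+1$ | – |
| a guest $v_x$ for each variable $x$ | $b$ | $x$ and $\bar{x}$ |
| a guest for each clause $C$ | $1$ | the literals in $C$ |

For every guest and each of its hosts, create one application of cost 1 that is needed by these two organizations only. Every organization then needs at least one application. There are $n = m = 3p + r$ clusters, with capacity $2b+1$ and opening cost 0. The budget is $X = 2|K| - (p+r)$. The construction takes polynomial time, and all its numbers are polynomially bounded.

In a feasible allocation no two hosts share a cluster, since $2(b+1) > 2b+1$. Hence each guest is placed with at most one of its hosts. An application is installed once if its two organizations share a cluster, and twice otherwise. Therefore

$$
f(a) = 2|K| - \#\{\text{guests placed with one of their hosts}\}. \tag{1}
$$

As there are $p+r$ guests, a feasible allocation costs at most $X$ if and only if every guest is placed with one of its hosts.

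Suppose that some truth assignment satisfies all clauses. Give each literal its own cluster, place each $v_x$ with the false one of $x$ and $\bar{x}$, and place each clause with one of its true literals. A false literal receives one guest of demand $b$, and a true literal receives at most $b$ guests of demand 1. Every load is thus at most $2b+1$, and by (1) the cost is $X$.

Conversely, suppose that a feasible allocation costs at most $X$. Each $v_x$ is placed with exactly one of $x$ and $\bar{x}$. Make that literal false and the other true. A false literal and its guest $v_x$ use the whole capacity $(b+1)+b$, so no clause is placed with a false literal. But every clause is placed with one of its own literals, which must therefore be true. Hence all clauses are satisfied. □

| Cluster | Host | Guests | Load | Applications installed |
|---|---|---|---|---|
| 1 | $x$ (false) | $v_x$ | 5 | 3 |
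| 2 | $\bar{x}$ (true) | $C_2, C_3$ | 5 | 5 |
| 3 | $y$ (true) | $C_1$ | 4 | 4 |
| 4 | $\bar{y}$ (false) | $v_y$ | 5 | 3 |

Table 1: An allocation of cost $X = 15$ for the clauses $C_1 = \{x, y\}$, $C_2 = \{\bar{x}, y\}$ and $C_3 = \{\bar{x}, \bar{y}\}$. Here $b = 2$, the capacity is 5 and $|K| = 10$.

The next two remarks are not needed for Theorem 1. They compare its proof with the two arguments of van der Gaast et al. (2011).

**Remark 1.** The packing problem underlying our instances is trivial. Give each literal its own cluster, place $v_x$ with $x$, and add the clauses one at a time, opening a new cluster only when all open ones are full. This uses $\max\{2p, \lceil \sum_i D_i/(2b+1) \rceil\}$ clusters, which is optimal because both terms are lower bounds. The instances would thus be easy if all organizations needed the same applications. Their hardness depends on the pattern of overlap, which is the point that the original proof was designed to make.

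**Remark 2.** Our argument also proves the hardness result that the original proof assumes. View the organizations as vertices of weight $D_i$ and the applications as edges of weight 1. A feasible allocation is then a partition into parts of weight at most $2b+1$, and its cost is $|K|$ plus the number of cut edges. So the clauses are satisfiable if and only if such a partition cuts at most $|K| - (p+r)$ edges. Hence graph partitioning with vertex weights is NP-hard.

## 4. Conclusion

We have proved the NP-completeness of the SaaSCP by a single reduction from satisfiability, with no intermediate problem and no encoding in large numbers. The proof holds under the same restrictions on costs, capacities and sharing as that of van der Gaast et al. (2011). It also gives hardness in the strong sense, so the SaaSCP has no exact pseudo-polynomial algorithm unless $P = NP$. This is the case even when every organization could be given a cluster of its own.
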